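\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Tr}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}

\title{Stable Local Architectures on a Given Graph Are Approximately\\ Node-Variant Graph Neural Networks of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks can create frequency content stably through pointwise activations and through filter taps that vary from node to node. We prove that these two mechanisms suffice to approximate every stable local architecture on a given graph. Consider a bounded map between graph signals in which each node applies its own arbitrary rule to its $K$-hop neighborhood. Assume that the map is uniformly continuous in the signal and, in spectral norm, in the edge weights, which are symmetric and nonnegative with bounded row sums. Given any weighted graph, one ReLU network of node-variant filters with $K$ exchanges is within mean absolute error $\varepsilon$ of the map, for all bounded signals and all ways of removing or weakening edges. Its size and its number of distinct sets of taps depend only on $K$, $\varepsilon$ and the modulus of continuity, and not on the graph. Neither equivariance nor transferability is assumed. When all edge weights are small, as in normalized graphs of large degree, we also show that local linear filters that are Lipschitz in spectral norm are close to sums of cascades of node-variant filters. If they are equivariant as well, they are close to graph convolutions and create almost no frequency content.
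\end{abstract}

\section{Introduction}\label{sec:intro}

A standard explanation for the success of graph convolutional neural networks (GCNNs) is that they create frequency content while remaining local and stable to changes in the graph \cite{Mallat,GBR}. A graph convolution only rescales the frequencies of its input, so this role was attributed to the activation function. Gama, Anderson and Sojoudi \cite{GAS} identified a second mechanism. Node-variant graph filters (NVGFs), in which each node has its own taps, are linear, local and stable, and they too create frequencies.

These results verify the properties of particular designs. They leave open what else is possible. Weights could vary from edge to edge, nodes could count cycles or attend to selected neighbors, and each node could run a different algorithm tailored to its position. Does any of this lead to stable processing that activations and node-variant taps cannot reproduce? Moreover, NVGFs give up permutation equivariance. Is that a necessary price for creating frequencies linearly?

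We answer both questions for undirected graphs with nonnegative weights and bounded row sums. An architecture is treated as a black box, of which we know only that it is bounded, that it uses $K$ hops, and that it is stable in spectral norm. The results are the following.

\begin{itemize}
\item[\textbf{(C1)}] Given any weighted graph, every such architecture is approximated in mean absolute error by a ReLU network of NVGFs with $K$ exchanges. One network works for all bounded signals and all ways of removing or weakening edges. Its size and its number of node types do not depend on the graph (Theorem~\ref{thm:main}).
\item[\textbf{(C2)}] In the same sense, a stable local architecture is described by a constant number of bits per node, however many edges there are. This fails without stability (Corollary~\ref{cor:bits}).
\item[\textbf{(C3)}] If the edge weights are small, a local linear filter that is Lipschitz in spectral norm is approximated by a sum of NVGF cascades whose taps do not change when edges are removed or weakened (Theorem~\ref{thm:linear}).
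\item[\textbf{(C4)}] On graphs with small edge weights, an equivariant stable local architecture is approximated by one ordinary GCNN. An equivariant Lipschitz local linear filter is approximated in spectral norm by one graph convolution (Theorem~\ref{thm:equiv}).
\end{itemize}

Thus the stability theorems for graph neural networks have a converse, and the node-variant taps studied in \cite{GAS} are what the converse requires when no symmetry is imposed. The size bounds come from a regularity argument and are far too large for practical design. Their significance is that they do not involve the graph. The appendices contain all proofs.

\medskip\noindent\textbf{Related work.}
NVGFs originate in \cite{Segarra}. They were used in neural networks, with taps shared within groups of nodes, in \cite{GLMR}. Edge-variant filters and networks \cite{Coutino,EdgeNets} form a larger class. Stability and transferability of convolutional architectures are established in \cite{GBR,LIK,Ruiz}, and a general account of transferability as continuity is given in \cite{Levin}.

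The closest earlier results are universal approximation theorems for message passing networks. Those in \cite{Azizian} concern compact sets of graphs of bounded size. Those in \cite{Boker} hold uniformly over dense graphs of all sizes, and \cite{Amran} covers sparse graphs as well. In these theorems the target is assumed to respect color refinement, or to be continuous in a metric built from it. Here the target may use node identities and cycles freely, and the message passing structure is deduced from locality and spectral stability. Cut-norm continuity and weak regularity are applied to message passing networks in \cite{Levie}, and to the compression of dense neural networks in \cite{RJL}.

Several tools are borrowed. The use of Grothendieck's theorem to control sparse random graphs follows \cite{Guedon,LLV}. Polynomial approximation by Poisson averaging is modeled on \cite{Szasz}. The partition argument combines weak regularity \cite{FK} with the iteration of \cite{AFKS}. The spectral estimate for linear filters rests on a lemma and a counting argument of Bilu and Linial \cite{BL}.

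\section{Local and Stable Architectures}\label{sec:def}

Let $\cG=(\cV,\cE)$ be a simple undirected graph on $\cV=\{1,\dots,N\}$, whose edges are the available links. Let $\cS$ be the set of symmetric nonnegative $N\times N$ matrices that vanish outside $\cE$ and have row sums at most $2$. An \emph{envelope} is a matrix $W\in\cS$ with row sums at most $1$, such as the adjacency matrix divided by the maximum degree. We write
\[
[0,W]=\{S\in\cS:\ S_{ij}\le W_{ij}\text{ for all }i,j\}.
\]
This set contains $W$ and every graph obtained from it by removing or weakening edges. If $W$ is twice a nominal matrix, it also contains all reweightings of that matrix by factors up to two. Other bounds on the row sums are handled by rescaling.

The spectral norm of a matrix is denoted by $\|\cdot\|$. Signals are compared by the mean absolute value $\|y\|_{\av}=N^{-1}\sum_i|y_i|$, which is at most $\|y\|_2/\sqrt N$.

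An \emph{architecture} is any map $\Phi:[-1,1]^N\times\cS\to[-1,1]^N$. Distances in $S$ count hops along edges of positive weight. For $r\geq1$, the \emph{$r$-view} of node $i$ in $S$ is the weighted graph formed by $i$ and all such edges with an endpoint at distance at most $r-1$ from $i$. Its nodes keep their names. It is what $i$ can learn about the graph in $r$ rounds of unrestricted communication.

The architecture is \emph{$K$-local} if $[\Phi(x;S)]_i$ is determined by $i$, the $K$-view of $i$ in $S$, and the values of $x$ on that view. The rule may be different at every node and may be designed with full knowledge of $\cG$ and $W$. The architecture is \emph{$\omega$-stable} if
\begin{equation}\label{eq:stable}
\|\Phi(x;S)-\Phi(\hat x;\hat S)\|_{\av}\le\omega\big(\|S-\hat S\|+\|x-\hat x\|_\infty\big)
\end{equation}
for all $x,\hat x\in[-1,1]^N$ and $S,\hat S\in\cS$. Here $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$. The usual Lipschitz bounds in the Euclidean norm imply \eqref{eq:stable}. Note that stability is required on all of $\cS$, including graphs with a few heavy edges that lie outside $[0,W]$.

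A \emph{node-variant GCNN} assigns a type $c(i)$ to each node and computes feature matrices $X_0=x,X_1,\dots,X_L$. The feature vector of node $i$ is updated as
\begin{equation}\label{eq:net}
[X_\ell]_i=\rho\big(A_{\ell,c(i)}[X_{\ell-1}]_i+B_{\ell,c(i)}[SX_{\ell-1}]_i+b_{\ell,c(i)}\big),
\end{equation}
where $\rho$ is the ReLU. The last layer has one feature and no activation. The linear part of \eqref{eq:net} is a bank of first-order NVGFs, and a single type gives an ordinary GCNN. The network uses \emph{$K$ exchanges} if at most $K$ layers have a nonzero $B_{\ell,c}$. It has \emph{size at most $F$} if $F$ bounds the number of types, the number of layers, the number of features and the magnitude of every parameter.

Such a network is $K$-local. Induction over the layers, using $\|SX-\hat S\hat X\|_{\mathrm F}\le\|S-\hat S\|\|X\|_{\mathrm F}+2\|X-\hat X\|_{\mathrm F}$ for the Frobenius norm, shows that it satisfies \eqref{eq:stable} with $\omega(t)=C_Ft$, where $C_F$ depends only on $F$. Clipping its output to $[-1,1]$ preserves both properties.

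\section{Approximating Stable Architectures}\label{sec:main}

The main result is the converse of the last observation.

\begin{theorem}[Structure of stable local architectures]\label{thm:main}
For every $K\ge1$, modulus $\omega$ and $\varepsilon>0$ there is $F=F(K,\omega,\varepsilon)$ with the following property. For every graph $\cG$, every envelope $W$ and every $K$-local, $\omega$-stable architecture $\Phi$, there is a node-variant GCNN $\Gamma$ with $K$ exchanges and size at most $F$ such that
\begin{equation}\label{eq:main}
\|\Phi(x;S)-\Gamma(x;S)\|_{\av}\le\varepsilon\qquad\text{for all }x\in[-1,1]^N,\ S\in[0,W].
\end{equation}
\end{theorem}

There is no condition on the number of nodes, the density or the girth. In the original architecture a node may collect its entire neighborhood and treat each neighbor differently. In $\Gamma$ it broadcasts at most $F$ numbers per exchange, receives only their weighted sums, and runs one of at most $F$ programs.

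The proof has three steps. First, locality upgrades stability in spectral norm to stability in the weaker cut norm (Appendix~\ref{app:cut}). Second, every graph is close in cut norm to a random sample with boundedly many edges per node on average. Averaging $\Phi$ over these samples gives a polynomial in $S$ of bounded degree whose terms are indexed by trees (Appendix~\ref{app:poly}). Its coefficients still depend arbitrarily on the node names. Third, a regularity argument, which uses stability once more, replaces names by boundedly many types (Appendix~\ref{app:types}).

The number of parameters of a learned NVGF grows with $N$, which is noted in \cite{GAS} as a risk of overfitting. At fixed accuracy and stability, no local architecture needs more than that order.

\begin{corollary}[Bits per node]\label{cor:bits}
There is $\beta=\beta(K,\omega,\varepsilon)$ such that, for every graph and envelope, a list of at most $2^{\beta N}$ networks contains an approximation \eqref{eq:main} of every $K$-local, $\omega$-stable architecture.
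\end{corollary}

The order $N$ is attained by the NVGFs $\diag(h)$ with $h\in\{\pm1\}^N$, which are stable with $\omega(t)=t$. To see that stability is needed, let $W$ be the normalized adjacency matrix of a $d$-regular graph. Consider the clipped edge-variant filters $x\mapsto(\sigma\circ S)x$, where $\sigma$ gives a sign to each edge and $\circ$ is the entrywise product. There are $2^{\Omega(Nd)}$ sign patterns that pairwise differ on at least a quarter of the edges. For two of them we may assume that $\sigma=1$ and $\sigma'=-1$ on at least an eighth of the edges. Keeping only those edges and taking $x=\one$ gives outputs at distance at least $1/4$. Hence both results fail without stability when $d$ is large.

The dependence of $\Gamma$ on the envelope is also needed. Let $\cG$ be complete, fix a perfect matching $i\mapsto m(i)$, and put $[\Phi(x;S)]_i=\min\{1,S_{i,m(i)}\}$. This is $1$-local and stable with $\omega(t)=t$. Take $x=0$, give the matching unit weights, and then permute partners cyclically among pairs with the same two types. The output of a network with $F$ types does not change, while that of $\Phi$ goes from $1$ to $0$ on all but $2F^2$ nodes.

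\section{Stable Linear Filters}\label{sec:linear}

A \emph{linear filter} is any map $H:\cS\to\R^{N\times N}$. It is $K$-local if $(x,S)\mapsto H(S)x$ is $K$-local. It is \emph{$C$-Lipschitz} if
\begin{equation}\label{eq:lip}
\|H(0)\|\le C\quad\text{and}\quad\|H(S)-H(\hat S)\|\le C\|S-\hat S\|\quad\text{for all }S,\hat S\in\cS.
\end{equation}
The dependence on $S$ need not be polynomial. For instance, the taps could be computed from degrees or cycle counts.

Given types for the nodes, let $D_c$ be the diagonal indicator matrix of type $c$. A \emph{sum of NVGF cascades} is a filter of the form
\begin{equation}\label{eq:cascade}
H^{\mathrm{nv}}(S)=\sum_{k=0}^K\ \sum_{c_0,\dots,c_k}b(c_0,\dots,c_k)\,D_{c_0}SD_{c_1}\cdots SD_{c_k},
\end{equation}
where neither the types nor the coefficients depend on $S$. Each term is a product of NVGFs. With a single type, \eqref{eq:cascade} is a graph convolution.

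\begin{theorem}[Structure of stable linear filters]\label{thm:linear}
For every $K\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $F$ with the following property. Let $H$ be a $K$-local, $C$-Lipschitz linear filter on any graph, and let $W$ be an envelope whose entries are at most $\delta$.
\begin{itemize}
\item[(i)] There is a filter \eqref{eq:cascade}, with one type per node and $|b|\le FC$, such that $\|H(S)-H^{\mathrm{nv}}(S)\|\le\varepsilon C$ for all $S\in[0,W]$.
\item[(ii)] There is a filter \eqref{eq:cascade}, with at most $F$ types and $|b|\le FC$, such that $\|H(S)x-H^{\mathrm{nv}}(S)x\|_{\av}\le\varepsilon C$ for all $S\in[0,W]$ and $x\in[-1,1]^N$.
\end{itemize}
\end{theorem}

For a normalized $d$-regular graph, the condition on $W$ reads $d\ge1/\delta$, with no dependence on $N$. The theorem says that a stable linear filter then gains almost nothing by adapting its taps to the graph it observes. The reason is that its observations can be falsified cheaply. We plant a sample of $S$ on a small random set of nodes and attach the remaining nodes so that the planted ones see a sample of $W$, whatever $S$ is. The attaching edges have small spectral norm, so they barely affect the filter (Appendix~\ref{app:linear}).

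\section{Equivariance and Frequency Creation}\label{sec:equiv}

Suppose now that $\cG$ is complete, so that $\cS$ contains graphs of every shape on $N$ nodes. An architecture is \emph{equivariant} if $\Phi(Px;PSP^\Tr)=P\Phi(x;S)$ for all permutation matrices $P$, and likewise for a linear filter. In this case neither types nor an envelope are needed, provided that the weights are small.

\begin{theorem}[Equivariant architectures]\label{thm:equiv}
Let $\cS_\delta$ be the set of $S\in\cS$ with row sums at most $1$ and entries at most $\delta$. Let $K\geq1$ and $\varepsilon>0$.
\begin{itemize}
\item[(i)] There are $\delta>0$ and $F$, depending only on $K,\omega,\varepsilon$, such that every equivariant, $K$-local, $\omega$-stable architecture is within mean absolute error $\varepsilon$, on $[-1,1]^N\times\cS_\delta$, of one ordinary GCNN with $K$ exchanges and size at most $F$.
\item[(ii)] There is $\delta=\delta(K,\varepsilon)>0$ such that every equivariant, $K$-local, $C$-Lipschitz linear filter has taps $h_0,\dots,h_K$ with
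\[
\Big\|H(S)-\sum_{k=0}^Kh_kS^k\Big\|\le\varepsilon C\qquad\text{for all }S\in\cS_\delta.
\]
\end{itemize}
\end{theorem}

The hypotheses concern a single value of $N$. No consistency between graphs of different sizes is assumed. Since a convolution commutes with the spectral projectors of $S$, part (ii) has an immediate consequence.

\begin{corollary}[Frequency creation]\label{cor:freq}
Under the hypotheses of Theorem~\ref{thm:equiv}(ii), $\|(I-\Pi)H(S)\Pi\|\le\varepsilon C$ for every $S\in\cS_\delta$ and every spectral projector $\Pi$ of $S$.
\end{corollary}

Activations behave differently. On the normalized complete bipartite graph $K_{d,d}$, let $x$ be $1$ on one side and $-1$ on the other, so that $Sx=-x$. Then $\rho(x)=(x+\one)/2$ has half of its energy at the eigenvalue $1$, for every $d$. So on graphs with small weights, a stable local layer that creates appreciable frequency content must give up either linearity, as the ReLU does, or equivariance, as the NVGF does.

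Small weights are needed here. The filter $H(S)=\diag\big((\sum_jS_{ij}^2)_i\big)$ is equivariant, $1$-local and $4$-Lipschitz, and it does not commute with $S$ on a path with three nodes.

\section{Conclusion}

We asked which operations on graph signals can be both local and stable. For a given undirected graph with nonnegative weights and bounded row sums, and up to a small mean absolute error, all of them are realized by networks of bounded size built from NVGFs and pointwise activations. When the weights are small, Lipschitz linear filters need only the NVGFs, and equivariant architectures need only convolutions and activations. A Lipschitz linear filter that is also equivariant is close to a convolution. It remains open how large the approximating network must be, and whether Theorem~\ref{thm:linear} holds in spectral norm with a bounded number of types.

\begin{thebibliography}{99}
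\bibitem{Mallat} S. Mallat, ``Group invariant scattering,'' \emph{Commun. Pure Appl. Math.}, vol. 65, 2012.
\bibitem{GBR} F. Gama, J. Bruna, and A. Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{GAS} F. Gama, B. G. Anderson, and S. Sojoudi, ``Node-variant graph filters in graph neural networks,'' arXiv:2106.00089, 2021.
\bibitem{Segarra} S. Segarra, A. G. Marques, and A. Ribeiro, ``Optimal graph-filter design and applications to distributed linear network operators,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{GLMR} F. Gama, G. Leus, A. G. Marques, and A. Ribeiro, ``Convolutional neural networks via node-varying graph filters,'' in \emph{IEEE Data Science Workshop}, 2018.
\bibitem{Coutino} M. Coutino, E. Isufi, and G. Leus, ``Advances in distributed graph filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
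\bibitem{EdgeNets} E. Isufi, F. Gama, and A. Ribeiro, ``EdgeNets: Edge varying graph neural networks,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 44, 2022.
\bibitem{LIK} R. Levie, E. Isufi, and G. Kutyniok, ``On the transferability of spectral graph filters,'' arXiv:1901.10524, 2019.
\bibitem{Ruiz} L. Ruiz, F. Gama, and A. Ribeiro, ``Graph neural networks: Architectures, stability, and transferability,'' \emph{Proc. IEEE}, vol. 109, 2021.
\bibitem{Levin} E. Levin, Y. Ma, M. D\'iaz, and S. Villar, ``On transferring transferability: Towards a theory for size generalization,'' arXiv:2505.23599, 2025.
\bibitem{Azizian} W. Azizian and M. Lelarge, ``Expressive power of invariant and equivariant graph neural networks,'' arXiv:2006.15646, 2020.
\bibitem{Boker} J. B\"oker, R. Levie, N. Huang, S. Villar, and C. Morris, ``Fine-grained expressivity of graph neural networks,'' arXiv:2306.03698, 2023.
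\bibitem{Amran} O. Amran, T. Gilat, and R. Levie, ``A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation,'' arXiv:2602.08785, 2026.
\bibitem{Levie} R. Levie, ``A graphon-signal analysis of graph neural networks,'' in \emph{NeurIPS}, 2023.
\bibitem{RJL} L. Rauchwerger, S. Jegelka, and R. Levie, ``Neural networks with dense computational graphs are not universal approximators,'' arXiv:2602.07618, 2026.
\bibitem{Guedon} O. Gu\'edon and R. Vershynin, ``Community detection in sparse networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields}, vol. 165, 2016.
\bibitem{LLV} C. M. Le, E. Levina, and R. Vershynin, ``Concentration and regularization of random graphs,'' \emph{Random Structures Algorithms}, vol. 51, 2017.
\bibitem{Szasz} O. Sz\'asz, ``Generalization of S. Bernstein's polynomials to the infinite interval,'' \emph{J. Res. Nat. Bur. Standards}, vol. 45, 1950.
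\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol. 19, 1999.
\bibitem{AFKS} N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, ``Efficient testing of large graphs,'' \emph{Combinatorica}, vol. 20, 2000.
\bibitem{BL} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol. 26, 2006.
\bibitem{Pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol. 49, 2012.
\end{thebibliography}

\appendix

\section{Continuity in Cut Norm}\label{app:cut}

For $Z\subseteq\cV$, let $P_Z$ be the coordinate projection onto $Z$, and let $X^Z$ be the matrix $X$ with the rows and columns in $Z$ set to zero. We use the Schur test repeatedly: a matrix with absolute row sums at most $r$ and absolute column sums at most $c$ has norm at most $\sqrt{rc}$. The cut norm is
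\[
\|X\|_\square=N^{-1}\max\{u^\Tr Xv:\ u,v\in[-1,1]^N\},
\]
and the maximum is attained at sign vectors.

\begin{lemma}[Isolating a set of nodes]\label{lem:isolate}
Let $S\in\cS$, $Z\subseteq\cV$ and $\eta>0$. Put $Z_0=Z$ and $Z_{t+1}=Z_t\cup\{i:[S\one_{Z_t}]_i>\eta\}$. Then $|Z_K|\le(1+2/\eta)^K|Z|$. Moreover, there is $\tilde S\in\cS$ such that $\|S-\tilde S\|$ and $\|S^Z-\tilde S^Z\|$ are at most $K\sqrt{2\eta}$, and every node outside $Z_K$ has the same $K$-view in $\tilde S$ and in $\tilde S^Z$.
\end{lemma}

\begin{proof}
The size bound follows from $\sum_i[S\one_{Z_t}]_i\le2|Z_t|$. To form $\tilde S$, delete the edges between $Z_t$ and $\cV\setminus Z_{t+1}$ for $t=0,\dots,K-1$. For each $t$, they form an off-diagonal block with row sums at most $\eta$ and column sums at most $2$, together with its transpose. Its norm is at most $\sqrt{2\eta}$. The spectral norm is monotone on nonnegative matrices, which gives both norm bounds. In $\tilde S$ all neighbors of $Z_t$ lie in $Z_{t+1}$, so a node outside $Z_K$ is at distance more than $K$ from $Z$.
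\end{proof}

\begin{lemma}[Cut-norm stability]\label{lem:cut}
Let $\Phi:[-1,1]^N\times\cS\to\R^N$ be $K$-local, satisfy \eqref{eq:stable} when $x=\hat x$, and have $\|\Phi(x;S)\|_2\le3\sqrt N$. Then
\[
\|\Phi(x;S)-\Phi(x;\hat S)\|_{\av}\le\omega_\square(\|S-\hat S\|_\square)\qquad\text{for all }S,\hat S\in\cS,
\]
where $\omega_\square$ is a bounded modulus that depends only on $K$ and $\omega$.
\end{lemma}

\begin{proof}
Let $X=S-\hat S$ and $\gamma=\|X\|_\square>0$. Grothendieck's factorization theorem \cite{Pisier} gives probability vectors $\mu,\nu$ on $\cV$ such that, for all $u,v\in\R^N$,
\[
|u^\Tr Xv|\le2\gamma N\Big(\sum_i\mu_iu_i^2\Big)^{1/2}\Big(\sum_i\nu_iv_i^2\Big)^{1/2}.
\]
Let $Z=\{i:2\gamma N(\mu_i+\nu_i)>\sqrt\gamma\}$. Then $|Z|\le4\sqrt\gamma N$ and $\|S^Z-\hat S^Z\|\le\sqrt\gamma$. In Lemma~\ref{lem:isolate}, the outputs on $\tilde S$ and $\tilde S^Z$ agree outside $Z_K$. By Cauchy--Schwarz,
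\[
\|\Phi(x;S)-\Phi(x;S^Z)\|_{\av}\le2\omega(K\sqrt{2\eta})+6\sqrt{|Z_K|/N}.
\]
The same argument applies to $\hat S$. We may therefore take $\omega_\square(\gamma)$ to be the minimum of $6$ and
\[
\inf_{\eta>0}\Big[\omega(\sqrt\gamma)+4\omega(K\sqrt{2\eta})+24(1+2/\eta)^{K/2}\gamma^{1/4}\Big].
\]
This tends to zero with $\gamma$, as is seen by choosing $\eta$ first.
\end{proof}

\section{Approximation by Tree Polynomials}\label{app:poly}

A \emph{tree polynomial of complexity $M$} is a map of the form
\begin{equation}\label{eq:tree}
[\Psi(x;S)]_i=\sum_t\ \sum_{\substack{f:T_t\to\cV\\ f(o)=i}}a_t(f)\prod_{v\in T_t}\chi_{t,v}(x_{f(v)})\prod_{uv\in E(T_t)}S_{f(u)f(v)}.
\end{equation}
The index $t$ takes at most $M$ values. Each $T_t$ is a tree with root $o$, depth at most $K$ and at most $M$ vertices. The coefficients satisfy $|a_t|\le M$, and each $\chi_{t,v}:[-1,1]\to[-1,1]$ is $M$-Lipschitz. The maps $f$ give names to the vertices of the tree and need not be injective.

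A \emph{Poisson multigraph} with intensity $\Lambda$ has independent $\mathrm{Poi}(\Lambda_e)$ numbers of edges on the pairs $e$ of distinct nodes. We identify it with its adjacency matrix. If $\Lambda$ has row sums at most a positive integer $\lambda$, the following standard facts hold.
\begin{itemize}
\item[(P1)] By breadth-first exploration, the number of edges in an $r$-view is stochastically dominated by the size of a Galton--Watson tree of depth $r$ with $\mathrm{Poi}(\lambda)$ offspring. This size has finite exponential moments of every order, and its second moment is polynomial in $\lambda$.
\item[(P2)] By a union bound over paths, the probability that some node within distance $r$ of a given node has degree above $2\lambda$ is at most $\sum_{k\le r}\lambda^k\Prob(\mathrm{Poi}(\lambda)\ge2\lambda)\le(r+1)\lambda^re^{-\lambda/3}$. The same bound holds around the root of a branching process whose offspring numbers are Poisson with means at most $\lambda$.
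\item[(P3)] The expected sum of a symmetric function $g$ over all $m$-element sets of edges is $\frac1{m!}\sum_{e_1,\dots,e_m}g(e_1,\dots,e_m)\Lambda_{e_1}\cdots\Lambda_{e_m}$, where pairs may repeat.
\end{itemize}

\begin{lemma}[Polynomial approximation]\label{lem:poly}
There is $M=M(K,\omega,\varepsilon)$ such that every $K$-local, $\omega$-stable architecture $\Phi$ has a tree polynomial $\Psi$ of complexity $M$ with $\|\Phi(x;S)-\Psi(x;S)\|_{\av}\le\varepsilon$ for all $x\in[-1,1]^N$ and all $S\in\cS$ with row sums at most $1$. If $\Phi$ is equivariant, each $a_t$ is constant on injective maps.
\end{lemma}

\begin{proof}
\emph{Sampling.} Let $q\ge4$ be an integer and let $A$ be a Poisson multigraph with intensity $qS$. For sign vectors $u,v$, we have $u^\Tr(A-qS)v=\sum_ec_e(A_e-qS_e)$ with $|c_e|\le2$, and $\sum_eS_e\le N/2$. Since $e^z-1-z\le z^2$ for $|z|\le1$,
\[
\E\exp\big(q^{-1/2}u^\Tr(A-qS)v\big)\le e^{2N}.
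\]
Summing over the $4^N$ pairs of sign vectors and applying Jensen's inequality gives $\E\|A/q-S\|_\square\le4/\sqrt q$. Let $Z$ be the set of nodes of degree above $2q$, so that $A^Z/q\in\cS$. For $Y\sim\mathrm{Poi}(q)$ we have $\E\|A-A^Z\|_\square\le2\E[Y;Y>2q]$. Hence $\E\|A^Z/q-S\|_\square\to0$ as $q\to\infty$, uniformly in $N$ and $S$.

Let $\Xi$ be the grid of mesh $1/q$ in $[-1,1]$, and let $(\chi_z)_{z\in\Xi}$ be the piecewise linear hat functions, which sum to one. Round the entries of $x$ independently to $\xi_j\in\Xi$, with $\Prob(\xi_j=z)=\chi_z(x_j)$.

For a multigraph $J$ supported on $\cE$, let $J_i$ be the $K$-view of $i$ in $J$. Put $\phi_i(\xi;J)=[\Phi(\xi;J_i/q)]_i$ if $J_i$ has maximum degree at most $2q$, and $\phi_i(\xi;J)=0$ otherwise. By locality, $\phi_i(\xi;A)=[\Phi(\xi;A^Z/q)]_i$ unless $i$ is within distance $K$ of $Z$. Thus
\[
\|\Phi(x;S)-\E\phi(\xi;A)\|_{\av}\le\omega(1/q)+\E\,\omega_\square(\|A^Z/q-S\|_\square)+2(K+1)q^Ke^{-q/3}.
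\]
Fix $q=q(K,\omega,\varepsilon)$ so that the right side is at most $\varepsilon/2$.

\emph{Expansion.} Regard parallel edges as distinct, and define
\[
\hat\phi_i(\xi;J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\phi_i(\xi;J'),\qquad\text{so that}\qquad\phi_i(\xi;A)=\sum_{J\subseteq A}\hat\phi_i(\xi;J).
\]
We have $|\hat\phi_i(\xi;J)|\le2^{|J|}$. Call $J$ \emph{visible} from $i$ if all its edges belong to $J_i$. If $e\in J$ is not in $J_i$, adding $e$ to a subset of $J\setminus\{e\}$ does not change the view of $i$, and the terms of $\hat\phi_i(\xi;J)$ cancel in pairs. Only visible $J$ therefore contribute, and they are contained in the view of $i$ in $A$.

If that view has $D$ edges, the terms with $|J|>n$ have total absolute value at most $3^D\one\{D>n\}$. By (P1), we can fix $n=n(q,K,\varepsilon)$ so that its expectation is at most $\varepsilon/2$. By (P3), $\Phi$ is within $\varepsilon$ of
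\begin{equation}\label{eq:taylor}
[\Psi(x;S)]_i=\sum_{m=0}^n\frac{q^m}{m!}\sum_{(e_1,\dots,e_m)\text{ visible from }i}\E_\xi\big[\hat\phi_i(\xi;e_1,\dots,e_m)\big]S_{e_1}\cdots S_{e_m}.
\end{equation}

\emph{Unfolding.} For each $i$ and each visible tuple, fix a breadth-first spanning tree rooted at $i$. Every remaining edge has an endpoint of depth at most $K-1$. Replace it by an edge from that endpoint to a new leaf, named after the other endpoint. This gives a rooted tree $T$ of depth at most $K$, with edges numbered $1,\dots,m$, and a naming $f:T\to\cV$. The pair $(T,f)$ determines $i$ and the tuple. The number of possible $T$, up to isomorphism, is bounded in terms of $n$.

Index the terms of \eqref{eq:tree} by $t=(T,\zeta)$ with $\zeta\in\Xi^T$, and put $\chi_{t,v}=\chi_{\zeta_v}$. If $(T,f)$ comes from a tuple, let $a_t(f)$ be $q^m\hat\phi_i/m!$, evaluated on that tuple with the signal values that $\zeta$ gives to the spanning tree. By locality no other signal values matter. Otherwise let $a_t(f)=0$. The sums over $\zeta_v$ at the new leaves equal one, so \eqref{eq:tree} agrees with \eqref{eq:taylor}. The complexity is bounded in terms of $q$ and $n$.

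In the equivariant case $\cG$ is complete, so every injective $f$ comes from the tuple $f(T)$, which is its own spanning tree. Two injective namings differ by a permutation of $\cV$, so they have the same coefficient.
\end{proof}

\section{Reduction to Boundedly Many Node Types}\label{app:types}

Fix an envelope $W$ and a tree polynomial $\Psi$ of complexity $M$. Give the maps $f:T_t\to\cV$ the measure
\[
\mu_t(f)=N^{-1}\prod_{uv\in E(T_t)}W_{f(u)f(v)}.
\]
Summing from the leaves shows that its mass is at most one. For a partition $\cP$ of $\cV$, let $a_t^{\cP}$ be the $\mu_t$-average of $a_t$ on each product of cells, or zero on products of measure zero. Let $\Psi^{\cP}$ be \eqref{eq:tree} with $a_t^{\cP}$ in place of $a_t$.

\begin{lemma}[Regularity]\label{lem:reg}
Suppose that $\Phi$ satisfies the conclusion of Lemma~\ref{lem:cut} and that $\|\Phi-\Psi\|_{\av}\le\varepsilon$ on $[-1,1]^N\times[0,W]$. Then there is a partition $\cP$, whose number of cells is bounded in terms of $M$, $\omega_\square$ and $\varepsilon$, such that $\|\Phi-\Psi^{\cP}\|_{\av}\le4\varepsilon$ on the same set.
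\end{lemma}

\begin{proof}
We first record two facts. If $\cP$ has $k$ cells and $S,S'\in[0,W]$, then
\begin{equation}\label{eq:count}
\|\Psi^{\cP}(x;S)-\Psi^{\cP}(x;S')\|_{\av}\le M^3k^M\|S-S'\|_\square.
\end{equation}
To see this, pair the difference with a sign vector, fix $t$ and the cell of every vertex of $T_t$, and change $S$ to $S'$ one tree edge at a time. Removing that edge splits the tree in two. Summing over both parts leaves a coefficient of size at most $M$ times $N^{-1}u^\Tr(S-S')v$. Here $u,v\in[-1,1]^N$, because the row sums are at most one. There are at most $M^2k^M$ such terms.

Next, write $S\in[0,W]$ as $s\circ W$ with $s$ symmetric and $[0,1]$-valued. For a partition $\cQ$, let $s^{\cQ}$ be the average of $s$ on products of two cells, for the measure $W_{ij}/N$. Then $s^{\cQ}\circ W\in[0,W]$. For every $\eta>0$ there is $\cQ$ with
\begin{equation}\label{eq:weak}
\|S-s^{\cQ}\circ W\|_\square\le\eta,\qquad|\cQ|\le4^{1/\eta^2}.
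\end{equation}
Indeed, start from one cell. If sign vectors $u,v$ violate the first inequality, refine $\cQ$ by their values. By Cauchy--Schwarz and Pythagoras, this increases the squared $L^2$ norm of $s^{\cQ}$ by more than $\eta^2$. That norm never exceeds one.

We now choose $\cP$. Put $\theta=\varepsilon/(3M^4)$. Choose a nonincreasing positive function $\eta(k)$ with $\omega_\square(\eta(k))\le\varepsilon$ and $M^3k^M\eta(k)\le\varepsilon$, and put
\[
g(k)=2k\lceil2/\theta\rceil\,4^{1/\eta(k)^2}.
\]
The energy $\sum_t\|a_t^{\cP}\|^2_{L^2(\mu_t)}$ is at most $M^3$. Start from one cell, and pass to a refinement with at most $g(|\cP|)$ cells whenever one increases the energy by more than $\theta^2$. After at most $M^3/\theta^2$ steps we reach a partition $\cP$ such that
\begin{equation}\label{eq:robust}
\|a_t^{\cP'}-a_t^{\cP}\|_{L^2(\mu_t)}\le\theta
\end{equation}
for all $t$ and all refinements $\cP'$ with at most $g(|\cP|)$ cells. Its number of cells is bounded as claimed.

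Given $x$ and $S$, take $S'=s^{\cQ}\circ W$ from \eqref{eq:weak} with $\eta=\eta(|\cP|)$. Let $y\in\{\pm1\}^N$ be the sign vector of $\Psi(x;S')-\Psi^{\cP}(x;S')$. Then
\[
\|\Psi(x;S')-\Psi^{\cP}(x;S')\|_{\av}=\sum_t\int(a_t-a_t^{\cP})\,w_t\,d\mu_t,
\]
where $w_t(f)=y_{f(o)}\prod_v\chi_{t,v}(x_{f(v)})\prod_{uv}s^{\cQ}_{f(u)f(v)}$. Divide $[-1,1]$ into $\lceil2/\theta\rceil$ intervals of length at most $\theta$. Refine $\cP$ by $\cQ$, by the value of $y_i$ and by the interval containing $x_i$. The resulting partition $\cP'$ has at most $g(|\cP|)$ cells.

Each $w_t$ is uniformly within $M^2\theta$ of a function $w_t'$ that is bounded by one and constant on products of cells of $\cP'$. Against $w_t'$ we may replace $a_t$ by $a_t^{\cP'}$. By \eqref{eq:robust}, the last display is therefore at most $M(\theta+2M^3\theta)\le\varepsilon$. Consecutive members of the list
\[
\Phi(x;S),\quad\Phi(x;S'),\quad\Psi(x;S'),\quad\Psi^{\cP}(x;S'),\quad\Psi^{\cP}(x;S)
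\]
are now within $\varepsilon$ of each other. The four reasons are cut-norm stability, the hypothesis, the estimate just proved, and \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cut}--\ref{lem:reg}, $\Phi$ is within $\varepsilon/2$ of some $\Psi^{\cP}$, with $M$ and $|\cP|$ bounded in terms of $K,\omega,\varepsilon$. Use the cells as types. For each $t$ and each assignment $c$ of cells to the vertices of $T_t$, define signals from the leaves upward by
\[
[m_v]_i=\one\{i\in c(v)\}\,\chi_{t,v}(x_i)\prod_{u\text{ child of }v}[Sm_u]_i.
\]
Then $\Psi^{\cP}$ is a linear combination of at most $M|\cP|^M$ root signals $m_o$, with coefficients bounded by $M$. All vertices of the same depth can be handled in parallel, so $K$ exchanges suffice.

The remaining operations act within a node. Type indicators are supplied by the biases, and values are carried forward using $z=\rho(z)-\rho(-z)$. Products of boundedly many numbers in $[-1,1]$, and $M$-Lipschitz functions on $[-1,1]$, are uniformly approximated by ReLU networks whose size depends only on $M$ and the accuracy. Their outputs can be clipped to $[-1,1]$. Since $S$ has row sums at most one, an exchange does not increase errors in the maximum norm. This yields a network \eqref{eq:net} of bounded size that is within $\varepsilon/2$ of $\Psi^{\cP}$ at every node, for every $S$ with row sums at most one.
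\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Apply Theorem~\ref{thm:main} with $\varepsilon/2$. There are at most $F^N$ assignments of types. On $[-1,1]^N\times[0,W]$, every output of a network of size at most $F$ is Lipschitz in the parameters, with a constant that depends only on $F$. The parameters can therefore be rounded to a finite grid, independent of the graph, at a cost of $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(i)]
Take $\Psi$ from Lemma~\ref{lem:poly} with accuracy $\varepsilon/3$. Replace each $a_t$ by its constant value on injective maps, or by zero if there are none. Consider two distinct tree vertices $u,v$, labeled so that $v$ is not an ancestor of $u$. For $S\in\cS_\delta$, the sum of $\prod S_{f(\cdot)f(\cdot)}$ over maps with $f(o)=i$ and $f(u)=f(v)$ is at most $\delta$. Indeed, sum over the descendants of $v$, bound the edge above $v$ by $\delta$, and sum over the rest of the tree. The replacement thus changes every output by at most $2M^4\delta$, which is at most $\varepsilon/3$ for small $\delta$. The new polynomial has a single type, and the construction in the proof of Theorem~\ref{thm:main} realizes it within $\varepsilon/3$.
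\end{proof}

\section{Linear Filters}\label{app:linear}

By scaling, assume $C=1$. Then $\|H(S)\|\le3$ on $\cS$. Conclusions in spectral norm require a sampling estimate that holds at every node.

\begin{lemma}[Spectral sampling]\label{lem:sample}
For each $K$ there is a sequence $\epsilon_q\to0$ with the following property. Let $S\in\cS$ have row sums at most $1$, and let $A$ be a Poisson multigraph with intensity $qS$. There is a set $Z=Z(A)$, containing all nodes of degree above $2q$, such that $\|A^Z/q-S^Z\|\le\epsilon_q$. Each node is within distance $K$ of $Z$ in $A$ with probability at most $\epsilon_q$.
\end{lemma}

\begin{proof}
We use \cite[Lemma 3.3]{BL}. It concerns a symmetric matrix $X$ with zero diagonal and absolute row sums at most $d$. If $0<\alpha\le d$ and $|\one_I^\Tr X\one_J|\le\alpha\sqrt{|I||J|}$ for all disjoint $I,J$, then $\|X\|=O(\alpha(1+\log(d/\alpha)))$, with an absolute constant.

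We may assume that $q$ is large. Put $\alpha=q^{-1/3}$, let $A'$ be an independent copy of $A$, and let $B=A+A'$. Given $B$, the matrix $A-A'$ is obtained by giving the edges of $B$ independent uniform signs. Call a node \emph{heavy} if its degree in $B$ exceeds $4q$. Call a pair of disjoint nonempty sets $I,J$ of non-heavy nodes \emph{unbalanced} if $I\cup J$ is connected in $B$ and
\[
|\one_I^\Tr(A-A')\one_J|>\alpha q\sqrt{|I||J|}.
\]
There are at most $4q\min\{|I|,|J|\}$ edges between $I$ and $J$. By Hoeffding's inequality, a pair with $|I|+|J|=k$ is unbalanced with conditional probability at most $2\exp(-q^{1/3}k/16)$. A given node belongs to at most $2^k(4eq)^k$ candidate pairs of size $k$. Summing over $k$, the conditional probability that it belongs to an unbalanced pair decays faster than every power of $q$, uniformly in $B$.

Let $Z^*$ consist of the heavy nodes and the nodes of unbalanced pairs. The matrix $(A-A')^{Z^*}/q$ satisfies the hypothesis of the cited lemma with $d=4$. For disconnected $I\cup J$, this follows by summing over components and using Cauchy--Schwarz. Taking the expectation given $A$ yields
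\[
A/q-S=X_1+X_2,\qquad X_1=\E\big[(A-A')^{Z^*}/q\mid A\big],\qquad\|X_1\|=O(\alpha\log(1/\alpha)).
\]
Let $d_j^*$ count the edges of $B$ at $j$ that have an endpoint in $Z^*$. Row $j$ of the symmetric matrix $X_2$ has absolute sum at most $r_j=\E[d_j^*\mid A]/q$. Let $Z$ consist of the nodes with $r_j>\alpha$ and those with degree above $2q$ in $A$. Then $\|X_2^Z\|\le\alpha$, which proves the norm bound.

Fix $i$. Let $D$ be the number of edges in its $(K+1)$-view in $B$, and let $\Omega$ be the event that this view meets $Z^*$. By Markov's inequality, the probability that some $j$ within distance $K$ of $i$ in $A$ has $r_j>\alpha$ is at most
\[
\frac1{\alpha q}\,\E\sum_{j:\,\mathrm{dist}_A(i,j)\le K}d_j^*\le\frac2{\alpha q}\E[D\one_\Omega]\le\frac2{\alpha q}\sqrt{\E[D^2]\,\Prob(\Omega)}.
\]
By (P1), $\E[D^2]$ is bounded by a polynomial in $q$. By (P1), (P2) and the estimate for unbalanced pairs, $\Prob(\Omega)$ decays faster than every power of $q$. The nodes of large degree in $A$ are handled by (P2).
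\end{proof}

We next describe the surroundings in which the filter will be placed. Let $S\in\cS$, and let $Q,R$ be nonnegative matrices whose off-diagonal entries vanish outside $\cE$. Assume that
\begin{equation}\label{eq:env}
R=R^\Tr,\qquad Q\le R\text{ entrywise},\qquad S+Q\text{ and }R\text{ have row sums at most }1.
\end{equation}
Define a random tree $\tau_i$, stopped at depth $K+1$, whose vertices have names in $\cV$ and may be \emph{marked}. The root is marked and named $i$. For each $l\in\cV$, a marked vertex named $j$ has $\mathrm{Poi}(qS_{jl})$ marked children and $\mathrm{Poi}(qQ_{jl})$ unmarked children named $l$. An unmarked vertex named $j$ has $\mathrm{Poi}(qR_{jl})$ unmarked children named $l$. All these numbers are independent. The marked vertices form a subtree containing the root.

Call a named tree of depth at most $K+1$ \emph{good} if its names are distinct and its degrees are at most $2q$. For a good tree $\tau$, let $\ell(\tau)\in\R^N$ be the row of $H(\tau/q)$ indexed by the root. For any other tree or multigraph, put $\ell=0$. Marks play no role in this definition. The vector $\ell(\tau)$ has at most $n_0=\sum_{k\le K}(2q)^k$ nonzero entries, each of size at most $3$. Let $\ell^*(\tau_i)$ be $\ell(\tau_i)$ with the entries at unmarked vertices set to zero.

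\begin{lemma}[Changing the surroundings]\label{lem:env}
Given $K$ and $\varepsilon$, there is $q$ such that for every $\kappa>0$ there is $\delta>0$ with the following property. Let $H$ be $K$-local and $1$-Lipschitz. Let $S,Q,R$ satisfy \eqref{eq:env} and have entries at most $\delta$. Then each $\tau_i$ has distinct names with probability at least $1-\kappa$. Moreover, there is a matrix $G$ with $\|H(S)-G\|\le\varepsilon$, with absolute column sums at most $3n_0$, and whose row $i$ is within $6n_0\kappa$ of $\E\,\ell^*(\tau_i)$ in the $1$-norm, for every $i$.
\end{lemma}

\begin{proof}
Include each node in a set $U$ independently with probability $p$. Given $U$, let $A^+$ be a Poisson multigraph in which the pair $\{j,l\}$ has intensity
\[
qS_{jl}/p\ \text{ if }j,l\in U,\qquad qQ_{jl}\ \text{ if }j\in U,\ l\notin U,\qquad qR_{jl}\ \text{ if }j,l\notin U.
\]
Mark the nodes of $U$, and let $A^-$ be the part of $A^+$ inside $U$. Separately, let $A$ be a Poisson multigraph with intensity $qS$.

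\emph{Step 1: local laws.} Fix $q$ and $\kappa$. We claim that $p$ and $\delta$ can be chosen so that, conditionally on $i\in U$, the marked $(K+1)$-view of $i$ in $A^+$ can be coupled to equal $\tau_i$, with distinct names, with probability at least $1-\kappa$.

Let $\tau$ be a possible value of $\tau_i$ with distinct names and at most $n$ vertices, $m$ of them marked. Call its vertices of depth at most $K$ \emph{interior}. Then $\Prob(\tau_i=\tau)=w\,e^{-\nu}$. Here $w$ is the product of the offspring intensities along its edges, and $\nu$ is the sum of the mean offspring numbers of its interior vertices. In $A^+$, the probability of the marked view $\tau$ is
\[
p^{m-1}(1-p)^{|\tau|-m}\cdot w\,p^{-(m-1)}\cdot\E\,e^{-\nu'},
\]
where $\nu'$ is the total intensity of the pairs that touch an interior vertex. The expectation is over the marks outside $\tau$.

For a node $l$ outside $\tau$, the mean intensity of $\{j,l\}$ is at most $q(S_{jl}+Q_{jl})$ if $j$ is marked. By \eqref{eq:env}, it is at most $qR_{jl}$ if $j$ is unmarked. Pairs inside $\tau$ contribute at most $n^2q\delta/p$. By Jensen's inequality, the probability of the view is therefore at least
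\[
(1-p)^ne^{-n^2q\delta/p}\,\Prob(\tau_i=\tau).
\]
The probability that $\tau_i$ has more than $n$ vertices tends to zero uniformly as $n\to\infty$. The probability that it has at most $n$ vertices and a repeated name is $O(n^2q^2\delta)$. Choosing $n$, then $p$, then $\delta$ proves the claim.

Under this coupling, the $(K+1)$-view of $i$ in $A^-$ is the marked subtree of $\tau_i$. The $(K+1)$-view of $i$ in $A$ can be coupled to that subtree with the same guarantee. Indeed, each tree with distinct names has at least the same probability in $A$, because the only change is that a pair of interior vertices is counted once in the exponent instead of twice.

\emph{Step 2: three averages.} For a multigraph $J$, let $L(J)$ be the matrix whose row $i$ is $\ell$ applied to the $(K+1)$-view of $i$. If $Z$ is the set of nodes of degree above $2q$, then $L(J)$ is $H(J^Z/q)$ with some rows set to zero. Hence $\|L(J)\|\le3$. A nonzero entry $L(J)_{ij}$ requires a path of length at most $K$ from $i$ to $j$ on which all degrees are at most $2q$. The absolute column sums of $L(J)$ are thus at most $3n_0$. The same bound holds for
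\[
G_1=\E\,L(A),\qquad G_2=p^{-1}\E[P_UL(A^-)P_U],\qquad G=p^{-1}\E[P_UL(A^+)P_U].
\]
By Step 1, row $i$ of $G$ is within $6n_0\kappa$ of $\E\,\ell^*(\tau_i)$, and corresponding rows of $G_1$ and $G_2$ are within $12n_0\kappa$ of each other. The Schur test gives
\begin{equation}\label{eq:e1}
\|G_1-G_2\|\le9n_0\sqrt\kappa.
\end{equation}

\emph{Step 3: $H(S)$ is close to $G_1$.} Take $Z$ from Lemma~\ref{lem:sample} and form $Z_K$ from $S$ and $Z$ as in Lemma~\ref{lem:isolate}. By Markov's inequality and induction, $\Prob(i\in Z_K)\le(1+1/\eta)^K\epsilon_q$ for every $i$. Let $Y$ be the set of nodes that lie outside $Z_K$, are at distance more than $K$ from $Z$ in $A$, and whose $(K+1)$-view in $A$ is a tree. Then $P_YL(A)=P_YH(A^Z/q)$, and the two lemmas give
\[
\|P_Y(H(S)-L(A))\|\le2K\sqrt{2\eta}+\epsilon_q.
\]
For a fixed unit vector $y$, we have $\E\|(I-P_Y)y\|_2^2\le\max_i\Prob(i\notin Y)$. Testing against fixed unit vectors, and using $\|H(S)-L(A)\|\le6$, we obtain
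\begin{equation}\label{eq:e2}
\|H(S)-G_1\|\le2K\sqrt{2\eta}+\epsilon_q+6\big(2(1+1/\eta)^K\epsilon_q+\kappa\big)^{1/2}.
\end{equation}

\emph{Step 4: $G_2$ is close to $G$.} Now let $Z$ consist of the nodes of degree above $2q$ in $A^+$ and the nodes outside $U$ with at least two edges to $U$. In $(A^+)^Z$, the edges leaving $U$ form disjoint stars with at most $2q$ edges each, so their adjacency matrix has norm at most $\sqrt{2q}$. Deleting them and using locality gives
\[
\big\|P_U\big(H((A^+)^Z/q)-H((A^-)^Z/q)\big)\big\|\le\sqrt{2/q}.
\]
Let $Y$ now be the set of $i\in U$ whose $(K+1)$-view in $A^+$ is a good tree in which the marked vertices form a subtree containing the root. Such a node is at distance more than $K$ from $Z$, since an unmarked interior vertex has no marked neighbor other than possibly its parent. Therefore $\|P_Y(L(A^+)-L(A^-))\|\le\sqrt{2/q}$.

By Step 1 and (P2), $\Prob(i\notin Y\mid i\in U)\le\kappa'$, where $\kappa'=\kappa+(K+1)q^Ke^{-q/3}$. For a fixed unit vector $y$, we have $\E\|P_Uy\|_2^2=p$ and $\E\|P_{U\setminus Y}y\|_2^2\le p\kappa'$. When we test against unit vectors and apply Cauchy--Schwarz, the factor $p^{-1}$ cancels, and
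\begin{equation}\label{eq:e3}
\|G_2-G\|\le\sqrt{2/q}+6\sqrt{\kappa'}.
\end{equation}

Choose $\eta$ and then $q$ so that the right sides of \eqref{eq:e1}--\eqref{eq:e3} sum to at most $\varepsilon/2$ when $\kappa=0$. They then sum to at most $\varepsilon$ for all small $\kappa$. The statement for small $\kappa$ implies the statement for larger $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Apply Lemma~\ref{lem:env} with accuracy $\varepsilon/8$, $Q=W-S$ and $R=W$. If marks are ignored, a vertex named $j$ has $\mathrm{Poi}(qW_{jl})$ children named $l$. The law of the named tree thus does not depend on $S$. Given this tree, a vertex is marked with probability $\prod_eS_e/W_e$, where the product runs over its path from the root.

For $\pi=(i_0,\dots,i_k)$ with $k\le K$, put $W_\pi=W_{i_0i_1}\cdots W_{i_{k-1}i_k}$. Set $b(\pi)=0$ if $W_\pi=0$, and otherwise
\[
b(\pi)=W_\pi^{-1}\,\E\big[\ell(\tau_{i_0})_{i_k}\,\one\{\tau_{i_0}\text{ has a path from the root with names }\pi\}\big].
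\]
These coefficients do not depend on $S$. The expected number of such paths is $q^kW_\pi$, so $|b(\pi)|\le3q^k$. With one type per node, row $i$ of the filter \eqref{eq:cascade} is exactly $\E\,\ell^*(\tau_i)$, and its absolute column sums are at most $3n_0$. The Schur test gives $\|G-H^{\mathrm{nv}}(S)\|\le6n_0\sqrt\kappa$. For small $\kappa$ we obtain $\|H(S)-H^{\mathrm{nv}}(S)\|\le\varepsilon/4$ on $[0,W]$, which proves (i).

The map $H^{\mathrm{nv}}(S)x$ is a tree polynomial of complexity $\max\{K+1,3q^K\}$. Its trees are paths, with $\chi(z)=z$ at the last vertex and $\chi=1$ elsewhere. The map $H(S)x$ satisfies the hypotheses of Lemma~\ref{lem:cut} with $\omega(t)=t$. Apply Lemma~\ref{lem:reg} with $\varepsilon/4$. Averaging $b$ over products of cells gives a filter \eqref{eq:cascade} with the cells as types, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(ii)]
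Assume $\varepsilon\le1$. Take $q$ from Lemma~\ref{lem:env} with accuracy $\varepsilon/2$, take $\kappa$ with $8n_0\sqrt\kappa\le\varepsilon/2$, and let $\delta_0$ be the resulting threshold. Decrease $\delta_0$ so that $1/\delta_0\ge\sum_{k\le K+1}(2q)^k$, and put $\delta=\varepsilon\delta_0$.

If $N<1/\delta_0$, every $S\in\cS_\delta$ has $\|S\|\le N\delta\le\varepsilon$. Locality and equivariance make $H(0)$ a multiple of the identity, and this is the required convolution.

Otherwise, use $Q_{jl}=(1-[S\one]_j)/N$ and $R_{jl}=1/N$, which satisfy \eqref{eq:env} and are at most $\delta_0$. Every vertex of depth at most $K$ now has $\mathrm{Poi}(q)$ children in total. The shape of $\tau_i$ is thus a Galton--Watson tree whose law depends on neither $i$ nor $S$. Given the shape, names and marks evolve as a Markov chain from the root. A vertex of depth $k$ is marked and named $j$ with probability $[S^k]_{ij}$.

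Consider a shape with degrees at most $2q$. By equivariance, the entry of $\ell$ at a vertex $v$ has the same value $\lambda_v$ for every choice of distinct names. For other shapes put $\lambda_v=0$. Define
\[
h_k=\E\sum_{v\text{ of depth }k}\lambda_v,\qquad k=0,\dots,K.
\]
These taps do not depend on $S$, and $\sum_k|h_k|\le3n_0$. The $(i,j)$ entry of $\sum_kh_kS^k$ is the expected sum of $\lambda_v$ over the marked vertices of $\tau_i$ named $j$. When the names are distinct, that sum is $\ell^*(\tau_i)_j$. Row $i$ of $\sum_kh_kS^k$ is therefore within $3n_0\kappa$ of $\E\,\ell^*(\tau_i)$ in the $1$-norm, and so within $9n_0\kappa$ of row $i$ of $G$. Both matrices have absolute column sums at most $3n_0$. By the Schur test, $\|G-\sum_kh_kS^k\|\le8n_0\sqrt\kappa\le\varepsilon/2$, and the result follows.
\end{proof}

\end{document}
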